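\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}

\title{\bf Sharp continuity of the friction stress for scalar problems of $r$-Laplace type with an arbitrary monotone friction law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider scalar variational inequalities, in any dimension, governed by an operator of $r$-Laplace type with H\"older coefficients, $1<r<\infty$, and by an arbitrary maximal monotone friction law on a $C^{1,\alpha}$ part of the boundary. First, we prove that the Lagrange multiplier, that is, the friction stress, is continuous inside this part, with a local modulus $C/|\log\rho|$ whose constant does not depend on the law. Next, we show that the whole gradient is locally H\"older continuous for piecewise H\"older laws such as Tresca's, while for general laws the logarithmic modulus is optimal for every $r$. Finally, for antiplane contact with uniformly bounded laws, we obtain the locally uniform convergence of the friction stress when the loads converge weakly and the friction potentials converge pointwise. This yields the solvability of optimization problems whose cost involves point values of the stress.
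\end{abstract}

\section{Introduction}

In the mixed formulation of a frictional contact problem, the Lagrange multiplier is the stress transmitted by the contact surface. It decides where the body sticks and where it slips, and so it is often the unknown that one wants to control; see \cite{DL,SM09}. Variational methods, however, describe it only as an element of a dual space.

In \cite{MS}, Matei and Sofonea studied a class of mixed problems in Banach spaces. Their application is an antiplane model for materials of Hencky type, governed by the $r$-Laplacian, with Tresca's law on one part of the boundary and a bounded nondecreasing Lipschitz law on another. Under perturbation of the data they obtain strong convergence of the displacements, but only weak convergence of the multipliers. For this reason their cost functionals have to be weakly lower semicontinuous in the multiplier. The usual tool for improving such a convergence, an inf-sup condition, is not available in the multiplier space $L^{r'}$ of that application, although it is invoked there. Indeed, the trace operator from $W^{1,r}$ into $L^r$ is compact, so its adjoint cannot be bounded below.

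The present paper determines how regular and how stable the friction stress is. We show that the monotonicity of the friction law, with no other property of that law, forces the stress to be continuous, and we find the optimal modulus.

\medskip
Let $d\ge2$, $1<r<\infty$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $\Gamma$ be a relatively open subset of $\partial\Omega$. We denote by $V$ the space of functions in $W^{1,r}(\Omega)$ which vanish near $\partial\Omega\setminus\Gamma$, and we use the same letter for a function and its trace. We study the following problem, in which nothing is prescribed on $\partial\Omega\setminus\Gamma$.

\begin{problem}\label{P}
Find $u\in W^{1,r}(\Omega)$ such that $j(u)\in L^1(\Gamma)$ and, for all $v\in V$,
\begin{equation}\label{vi}
\int_\Omega A(x,\nabla u)\cdot\nabla v+\int_\Gamma g\,\big(j(u+v)-j(u)\big)\ge\int_\Omega f_0v+\int_\Gamma hv .
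\end{equation}
\end{problem}

The data are subject to the following assumptions, in which $\alpha\in(0,1)$.

\begin{assumption}\label{a1}
$\Gamma$ is of class $C^{1,\alpha}$.
\end{assumption}

\begin{assumption}\label{a2}
The field $A:\overline\Omega\times\R^d\to\R^d$ is continuous, is of class $C^1$ in $\xi\ne0$, and $A(x,0)=0$. There exist $\kappa\in[0,1]$ and $\Lambda\ge1$ such that:

$(i_1)$ $|D_\xi A(x,\xi)|\le\Lambda(\kappa+|\xi|)^{r-2}$ and $D_\xi A(x,\xi)\zeta\cdot\zeta\ge\Lambda^{-1}(\kappa+|\xi|)^{r-2}|\zeta|^2$;

$(i_2)$ $|A(x,\xi)-A(z,\xi)|\le\Lambda|x-z|^\alpha(1+|\xi|)^{r-1}$.
\end{assumption}

\begin{assumption}\label{a3}
$f_0\in L^\infty(\Omega)$, $g,h\in C^{0,\alpha}(\overline\Gamma)$ and $\inf g>0$.
\end{assumption}

\begin{assumption}\label{a4}
$j:\R\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\end{assumption}

Thus the friction law $\partial j$ is any maximal monotone graph. It may be unbounded, it may jump on a dense set, and it may contain unilateral constraints. Our main result is the following.

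\begin{theorem}\label{main}
Under Assumptions $\ref{a1}$--$\ref{a4}$, every solution $u$ of Problem $\ref{P}$ is locally Lipschitz in $\Omega\cup\Gamma$. There is a unique $\lambda\in C(\Gamma)$ such that
\begin{equation}\label{mixed}
\int_\Omega A(x,\nabla u)\cdot\nabla v+\int_\Gamma\lambda v=\int_\Omega f_0v+\int_\Gamma hv\qquad\text{for all }v\in V,
\end{equation}
and $\lambda(x)\in g(x)\,\partial j(u(x))$ at every $x\in\Gamma$. If $K\subset\Omega\cup\Gamma$ is compact and $E=1+\|\nabla u\|_{L^r(\Omega)}$, then $\|\nabla u\|_{L^\infty(K)}\le CE$ and
\begin{equation}\label{dini}
|\lambda(x)|+\int_0^1\osc_{K\cap\Gamma\cap B_\rho(x)}\lambda\ \frac{d\rho}{\rho}\le CE^{r-1}\qquad\text{for all }x\in K\cap\Gamma .
\end{equation}
In particular,
\begin{equation}\label{log}
|\lambda(x)-\lambda(z)|\le\frac{CE^{r-1}}{\log\big(2+|x-z|^{-1}\big)}\qquad\text{for all }x\neq z\text{ in }K\cap\Gamma .
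\end{equation}
The constant $C$ depends only on $d,r,\alpha,\Lambda,\Omega,\Gamma,K$ and the bounds in Assumption $\ref{a3}$. It does not depend on $j$.
\end{theorem}

The idea of the proof is that the largest tangential strain in a ball can only decrease as the ball shrinks, and that any oscillation of the stress makes it decrease by a corresponding amount. The oscillations over all scales therefore have a finite sum. We prove this for a flat model problem in Section~\ref{s2} and transfer it to Problem~\ref{P} in Section~\ref{s3}. In Section~\ref{s4} we show that $\nabla u$ is locally H\"older continuous when the law is piecewise H\"older continuous. We also show that Theorem~\ref{main} is sharp for every $r$: each nondecreasing function of one variable which satisfies a bound like \eqref{dini} is the friction stress of some monotone law, and the modulus in \eqref{log} is attained. In Section~\ref{s5} we prove a stability estimate in the uniform norm, and in Section~\ref{s6} we return to the contact model of \cite{MS}. All the results concern scalar problems, and no regularity is claimed at the relative boundary of $\Gamma$.

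We close this section with the nearest earlier work. For linear operators and an arbitrary graph, Brezis \cite{Br} proved $H^2$ regularity and, under further hypotheses, Lipschitz bounds. For quasilinear operators and an arbitrary graph there is an existence theory \cite{AMST}, while the $C^{1,\alpha}$ theory of Lieberman \cite{Li} requires a H\"older continuous law. For Signorini's law and nondegenerate quasilinear operators, Frehse \cite{Fr} obtained a logarithmic modulus for the tangential derivatives, and for the full gradient if $d=2$. H\"older continuity of the gradient is due to Ural'tseva \cite{Ur} and Di Fazio and Spadaro \cite{DS}, and the optimal exponent in the variational case to Spadaro \cite{Sp}. For Tresca's law, the Laplacian and a flat boundary, Allen, Lindgren and Petrosyan \cite{ALP} proved by monotonicity formulas that the two slip zones are separated, which reduces the problem to Signorini's. We know of no published continuity result for the stress that covers arbitrary graphs in all dimensions, or Tresca's law for the $r$-Laplacian with $r\ne2$.

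Several ingredients of our proof are borrowed. Truncated tangential derivatives are used as in \cite{Fr,Ur}, and quadratic barriers as in \cite{DS}. The alternative between a drop of the gradient and closeness to an affine function comes from the interior theory of the $r$-Laplacian \cite{DB,To}. The summation over scales is modelled on the lower potential estimate for supersolutions \cite{KM}.

\section{Bounds for a model problem}\label{s2}

We write $x=(x',y)$ with $y=x_d$, and $\nabla'$ for the gradient in $x'$. For $z\in\R^{d-1}$, identified with $(z,0)$, we set $B_\rho^+(z)=B_\rho(z)\cap\{y>0\}$ and $B'_\rho(z)=B_\rho(z)\cap\{y=0\}$, and we omit $z$ when $z=0$. Test functions on a half-ball vanish on its spherical boundary only. We put
\[\gamma=\min\{1,r-1\}.\]
Condition $(i_1)$ gives the standard inequalities
\begin{equation}\label{alg}
\begin{aligned}
|A(\xi)-A(\zeta)|&\le C(\kappa+|\xi|+|\zeta|)^{r-2}|\xi-\zeta|,\\
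(A(\xi)-A(\zeta))\cdot(\xi-\zeta)&\ge c(\kappa+|\xi|+|\zeta|)^{r-2}|\xi-\zeta|^2,
\end{aligned}
\end{equation}
where $x$ is omitted. In particular, $A$ is $\gamma$-H\"older continuous in $\xi$ on bounded sets. Splitting the scalar product in \eqref{alg} into its tangential and normal parts, we also get
\begin{gather}
A_d(\xi)\le A_d(\zeta)\ \Longrightarrow\ \xi_d\le\zeta_d+C|\xi'-\zeta'|,\label{alg2}\\
|\xi|\le C\big(\kappa+|\xi'|+|A_d(\xi)|^{1/(r-1)}\big).\label{alg3}
\end{gather}

We shall use three classical results.

\smallskip
(R1) If $-\Div A(x,\nabla u)=f_0$ in a ball $B_\rho$ with $\rho\le1$, then, for some $\alpha_0>0$,
\[\sup_{B_{\rho/2}}|\nabla u|+\rho^{\alpha_0}[\nabla u]_{\alpha_0;B_{\rho/2}}\le C\Big(1+\Big(\fint_{B_\rho}|\nabla u|^r\Big)^{1/r}\Big);\]
see \cite{DB,To,Li}. If $A=A(\xi)$ and $f_0=0$, scaling allows us to replace $1$ by $\kappa$, and Caccioppoli's inequality allows us to replace the mean by $\rho^{-1}\osc_{B_\rho}u$.

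\smallskip
(R2) Let $u$ be a weak solution of the same equation in $B_1^+$, with $A_d(x,\nabla u)=\psi(x,u)$ on $B_1'$, where $\psi$ is bounded and H\"older continuous. Then $u$ is locally bounded and $\nabla u$ is locally H\"older continuous in $B_1^+\cup B_1'$, with estimates in terms of the data and a local bound for $u$. This is De Giorgi's bound together with the local form of \cite[Theorem 2]{Li}. If $\kappa>0$ and the data are smooth, Schauder theory shows that $u$ is smooth up to $B_1'$.

\smallskip
(R3) Consider $\Div(\mathcal M\nabla\,\cdot)$ in $B_\rho$, where $\mathcal M$ is measurable, $\mathcal M\zeta\cdot\zeta\ge|\zeta|^2$ and $|\mathcal M|\le R$. A nonnegative subsolution $U$ and a nonnegative supersolution $W$ satisfy
\begin{gather}
\sup_{B_{2\rho/3}}U\le CR^{N_0}\Big(\fint_{B_\rho}U^r\Big)^{1/r},\label{lmp}\\
\fint_{B_{\rho/4}}\big(W+\rho|\nabla W|\big)\le C(d,R)\inf_{B_{\rho/4}}W,\label{wh}
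\end{gather}
with $C$ and $N_0$ in \eqref{lmp} depending only on $d$ and $r$; see \cite[Theorems 8.17, 8.18]{GT}. The dependence on $R$ in \eqref{lmp} is the one given by Moser's iteration. For the gradient term in \eqref{wh}, let $p=1+1/d$, let $\varphi$ be a cut-off function, and assume $W\ge\text{const}>0$, as we may. Testing with $\varphi^2W^{1-p}$ and using the Cauchy--Schwarz inequality gives $(\int\varphi|\nabla W|)^2\le C\int W^{2-p}|\nabla\varphi|^2\int_{B_{\rho/2}}W^p$. The weak Harnack inequality applies to both factors.

\medskip
In the rest of this section $\kappa\in(0,1]$, the field $A=A(\xi)$ is smooth and satisfies Assumption~\ref{a2}, and $\beta:\R\to\R$ is smooth and nondecreasing. The function $w\in C^\infty(B_1^+\cup B_1')$ solves
\begin{equation}\label{model}
\Div A(\nabla w)=0\ \text{ in }B_1^+,\qquad A_d(\nabla w)=\beta(w)\ \text{ on }B_1'.
\end{equation}
This class of problems is invariant under $w\mapsto-w$ and $w\mapsto w(z+\rho\,\cdot)/\rho$. Unless otherwise indicated, the constants depend only on $d,r,\Lambda$.

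Let $e\perp e_d$ be a unit vector, $v=\partial_ew$ and $a=DA(\nabla w)$. Differentiating \eqref{model}, we obtain
\begin{equation}\label{lin}
\int_{B_1^+}a\nabla v\cdot\nabla\varphi+\int_{B_1'}\beta'(w)v\varphi=0
\end{equation}
for Lipschitz functions $\varphi$ with compact support in $B_1$. Let $t\ge0$ and $\varphi\ge0$. We replace $\varphi$ by $\varphi\min\{(v-t)^+/\eta,1\}$ and let $\eta\to0$, to find
\begin{equation}\label{sub}
\int_{\{v>t\}}a\nabla v\cdot\nabla\varphi+\int_{B_1'\cap\{v>t\}}\beta'(w)v\varphi\le0 .
\end{equation}
The boundary term is nonnegative, and the values of $a$ outside $\{v>t\}$ play no role. Hence:

\smallskip
(S) If the values of $\kappa+|\nabla w|$ on $\{v>t\}\cap B_\rho^+$ differ at most by a factor $Q$, then the even reflection of $(v-t)^+$ is a subsolution in $B_\rho$ of an operator as in (R3), with $R\le CQ^{|r-2|}$.

\medskip
Our first result shows that the tangential gradient controls the variation of the normal derivative. It is what keeps the degeneracy of $a$ under control.

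\begin{proposition}\label{p1}
There exist $\tau\in(0,\frac14]$ and $b_0\in(0,1)$ with the following property. If $L=\sup_{B_1^+}|\nabla'w|<\infty$, then there is $m\in\R$ such that, with $N=\kappa+L+|m|$,
\begin{gather}
|\nabla w-me_d|\le CL\quad\text{on }B_\tau',\label{n1}\\
|\nabla w-me_d|\le CL^{b_0}N^{1-b_0}\quad\text{and}\quad cN\le\kappa+L+|\nabla w|\le CN\quad\text{in }B_\tau^+.\label{n2}
\end{gather}
\end{proposition}

\begin{proof}
The linear operator $\mathcal A=(\kappa+|\nabla w|)^{2-r}\sum a_{ik}\partial_{ik}$ is uniformly elliptic and annihilates $w$ and all affine functions. With $H=d\Lambda^2$ we have $\mathcal A(|x'|^2-Hy^2)<0$. Let $\ell=H^{-1/2}$. For $|z|\le\frac14$ and $0<\rho\le\frac12$ we consider the cylinder $Z=\{|x'-z|\le\rho,\ 0\le y\le\ell\rho\}\subset B_1$ and we set
\[m(z,\rho)=\frac{w(z,\ell\rho)-w(z,0)}{\ell\rho},\qquad\zeta=w-w(z,0)-m(z,\rho)y .\]
We claim that
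\begin{equation}\label{cl}
\sup_Z|\zeta|\le3L\rho,\qquad|\partial_dw(z,0)-m(z,\rho)|\le CL .
\end{equation}
To prove this we rescale so that $z=0$ and $\rho=1$.

Let $S=\max_{0\le y\le\ell}|\zeta(0,y)|$. Then $|\zeta|\le L$ on the two bases of $Z$, and $|\zeta|\le L+S$ in $Z$. The maximum principle yields $|\zeta|\le L+S(|x'|^2+Hy(\ell-y))$. On the axis this gives $S\le L+S/4$, and the first inequality in \eqref{cl} follows.

For the second one we may assume $L>0$. Let $\psi=4L(|x'|^2+Hy(2\ell-y))$. The function $\zeta-\psi$ is a strict subsolution, it is negative on the top and on the lateral side of $Z$, and it vanishes at the origin. So it has a nonnegative maximum at a point $\bar x$ of the bottom. There $w(\bar x)\ge w(0)$ and $\partial_dw(\bar x)\le m(0,1)+CL$. Since $\beta$ is nondecreasing, $A_d(\nabla w(0))\le A_d(\nabla w(\bar x))$, and \eqref{alg2} gives $\partial_dw(0)\le m(0,1)+CL$. The same argument applied to $-w$ completes the proof of \eqref{cl}.

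We return to the original variables and put $m=m(0,\frac12)$, $\tau=\ell/4$. By definition $|m(z,\frac12)-m|\le CL$. Therefore \eqref{cl} implies \eqref{n1}, and also $|m(z,\rho)-m|\le CL$ for all admissible $z$ and $\rho$.

Let $x_0=(z,y_0)\in B_\tau^+$. With $\rho=2y_0/\ell$ we deduce that the oscillation of $w-my$ in $B_{y_0}(x_0)$ is at most $CLy_0$. By (R1), $[\nabla w]_{\alpha_0}\le CNy_0^{-\alpha_0}$ in $B_{y_0/2}(x_0)$. Comparing $\nabla w(x_0)$ with difference quotients of step $ty_0$, we get
\[|\nabla w(x_0)-me_d|\le C(L/t+Nt^{\alpha_0})\qquad\text{for }0<t\le\tfrac12 .\]
Optimizing in $t$ gives the first part of \eqref{n2}, with $b_0=\alpha_0/(1+\alpha_0)$. By Young's inequality $|\nabla w-me_d|\le N/2+CL$, and this gives the second part.
\end{proof}

We shall use twice the following remark. Let $G\ge0$ be bounded in $B_{7/8}^+$ and let $D(x)=\frac78-|x|$. If
\begin{equation}\label{abs}
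G(x)\le2^{-d-1}\sup_{B_{D(x)/2}(x)\cap\{y>0\}}G+PD(x)^{-d}\qquad\text{for all }x\in B^+_{7/8},
\end{equation}
then $G\le2PD^{-d}$. It suffices to multiply \eqref{abs} by $D(x)^d$ and take the supremum.

\begin{proposition}\label{p2}
We have $\sup_{B_{3/4}^+}|\nabla w|\le C\big(\kappa+\|\nabla w\|_{L^r(B_1^+)}\big)$.
\end{proposition}

\begin{proof}
Let $P=\kappa+\|\nabla w\|_{L^r(B_1^+)}$, $x=(z,y)\in B_{7/8}^+$, $D=D(x)$ and $\rho=D/8$. If $y\ge\tau^2\rho/2$, then (R1) gives $|\nabla w(x)|\le CPD^{-d}$.

Otherwise $B_\rho^+(z)\subset B_{D/2}(x)$. Let $L=\sup_{B_\rho^+(z)}|\nabla'w|$ and $\eta\in(0,1)$. By \eqref{n2}, property (S) holds in $B_{\tau\rho}(z)$ with $t=\eta L$ and $Q=C/\eta$, for every $e$. Thus \eqref{lmp} gives
\[\sup_{B_{\tau\rho/2}^+(z)}|\nabla'w|\le\eta L+C(\eta)PD^{-d}.\]
We now apply Proposition~\ref{p1} in $B^+_{\tau\rho/2}(z)$ and find
\[|\nabla w(x)|\le C\Big(\kappa+\sup_{B_{\tau\rho/2}^+(z)}|\nabla'w|+\inf_{B^+_{\tau^2\rho/2}(z)}|\nabla w|\Big)\le C\eta L+C(\eta)PD^{-d}.\]
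For small $\eta$ this is an inequality of the form \eqref{abs}, and the result follows.
\end{proof}

The next proposition is the central estimate of the paper. Its first part bounds the law on an interval of displacements, and not only along $w$. This will allow us to perturb the problem.

\begin{proposition}\label{p3}
There exists $\theta\in(0,\tau/8]$ with the following property. Assume that $|\nabla w|\le M_0$ in $B_1^+$, and set
\[L=\sup_{B_1^+}|\nabla'w|,\qquad L^*=\sup_{B_{2\theta}^+}|\nabla'w|,\qquad\Delta=L^\gamma-(L^*)^\gamma .\]
Then, with $C=C(d,r,\Lambda,M_0)$:

$(i)$ if $L^*\ge(1-\theta)L$, then $\beta(w(0)+2\theta L)-\beta(w(0)-2\theta L)\le C\Delta$;

$(ii)$ in all cases, $\osc_{B'_{2\theta}}\beta(w)\le C\Delta$.
\end{proposition}

\begin{proof}
The case $L=0$ is trivial, so let $L>0$.

$(i)$ In this part the constants do not depend on $\theta$. Put $\varepsilon=L-L^*\le\theta L$, and choose $e$ so that $v=\partial_ew$ has supremum $L^*$ on $B^+_{2\theta}$. By \eqref{n2}, $\kappa+|\nabla w|$ is comparable with $N$ on $\{v>L/2\}\cap B_\tau^+$. By (S), the reflection of
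\[W=L/2-(v-L/2)^+=\min\{L-v,L/2\}\]
is a nonnegative supersolution in $B_\tau$. Since $L-v\le4W$, inequality \eqref{wh} and the trace theorem in $W^{1,1}$ give
\begin{equation}\label{k1}
\int_{B_{\tau/4}^+}\big(W+|\nabla W|\big)+\int_{B'_{\tau/8}}(L-v)\le C\varepsilon,
\end{equation}
with $C$ independent of $M_0$. In particular, the set $F=\{0<v\le L/2\}\cap B_{\tau/4}^+$, where $a$ may degenerate, has measure at most $C\varepsilon/L$.

Take $\varphi\in C_c^\infty(B_{\tau/4})$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{\tau/8}$, and let
\[I=\int_{\{v>0\}}\varphi\,|a\nabla v| .\]
We test \eqref{lin} with $\varphi^2((v^++\eta)^\gamma-\eta^\gamma)$, drop the nonnegative boundary term and let $\eta\to0$. This yields
\begin{equation}\label{k2}
\int_{\{v>0\}}\varphi^2v^{\gamma-1}a\nabla v\cdot\nabla v\le CL^\gamma I .
\end{equation}
Next, we have $(\kappa+|\nabla w|)^{r-2}\le Cv^{\gamma-1}$ on $\{v>0\}$. For $r\ge2$ this follows from $|\nabla w|\le M_0$, and for $r<2$ from $v\le|\nabla w|$. Hence $|a\nabla v|\le CL^{\gamma-1}|\nabla W|$ on $\{v>L/2\}$, and $|a\nabla v|^2\le Cv^{\gamma-1}a\nabla v\cdot\nabla v$ on $F$. Using \eqref{k1}, \eqref{k2} and the Cauchy--Schwarz inequality on $F$, we obtain
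\[I\le CL^{\gamma-1}\varepsilon+C(L^\gamma I)^{1/2}(\varepsilon/L)^{1/2}.\]
Therefore $I\le CL^{\gamma-1}\varepsilon\le C\Delta$, by the concavity of $t\mapsto t^\gamma$. Now \eqref{sub}, with $t=0$ and with $\varphi^2$ in place of $\varphi$, gives
\begin{equation}\label{k3}
\int_{B'_{\tau/8}}\big(\partial_e\beta(w)\big)^+\le CI\le C\Delta .
\end{equation}

Let $s=\tau/16$. By \eqref{k1}, \eqref{k3}, Fubini's theorem and Chebyshev's inequality, there is $z\in B'_{s/8}$ with $z\perp e$ (if $d=2$, then $z=0$) such that
\[\int_{-s}^s(L-v)(z+te)\,dt\le C\varepsilon,\qquad\beta(w(z+se))-\beta(w(z-se))\le C\Delta .\]
The first inequality implies
\[\pm\big(w(z\pm se)-w(0)\big)\ge sL-C\theta L-sL/8\ge2\theta L,\]
once $\theta=\theta(d,r,\Lambda)$ is fixed small enough. The second inequality and the monotonicity of $\beta$ then prove $(i)$.

$(ii)$ We have $|w-w(0)|\le2\theta L$ on $B'_{2\theta}$, so $(i)$ settles the case $L^*\ge(1-\theta)L$. In the other case $L^\gamma\le C\Delta$. By \eqref{n1}, the oscillation of $\beta(w)=A_d(\nabla w)$ on $B'_\tau$ is at most $CL^\gamma$, and the proof is complete.
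\end{proof}

\section{Continuity of the multiplier}\label{s3}

We first prove a priori estimates for variable coefficients. The model problem has no decay estimate with a power rate, so the usual freezing argument does not apply. We show instead that the monotonicity of the largest tangential strain survives freezing, up to summable errors.

Let $\delta,\kappa\in(0,1]$. Suppose that $A(x,\cdot)$ is smooth, vanishes at $0$ and satisfies $(i_1)$ for each $x\in\overline{B_4^+}$. For each $z\in B_4'$, let $\beta_z$ be smooth, bounded, Lipschitz and nondecreasing. Let $u\in C^1(\overline{B_4^+})$, let $\sigma(z)=\beta_z(u(z))$ be continuous, and suppose that
\begin{equation}\label{eq}
\int_{B_4^+}A(x,\nabla u)\cdot\nabla\varphi+\int_{B_4'}\sigma\varphi=\int_{B_4^+}f_0\varphi
\end{equation}
for all test functions. Finally, assume that
\begin{equation}\label{small}
\begin{gathered}
|\nabla u|\le1,\qquad|f_0|\le\delta,\qquad|\sigma(x)-\beta_z(u(x))|\le\delta|x-z|^\alpha,\\
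|A(x,\xi)-A(z,\xi)|\le\delta|x-z|^\alpha\quad\text{for }|\xi|\le1 .
\end{gathered}
\end{equation}

\begin{proposition}\label{p4}
Under these hypotheses there exist $b\in(0,1)$ and $C$, depending only on $d,r,\Lambda,\alpha$, such that:

$(i)$ $\displaystyle\int_0^\theta\osc_{B_\rho'}\sigma\,\frac{d\rho}\rho\le C$;

$(ii)$ $\displaystyle\Big(\fint_{B_\rho^+}|\nabla u|^r\Big)^{1/r}\le C\big(\delta+\kappa+\|\nabla u\|_{L^r(B_2^+)}\big)^b$ for $0<\rho\le\theta$;

$(iii)$ if $\eta>0$ and $\beta_0(u(0)+\eta)-\beta_0(u(0)-\eta)\ge J>0$, then
\[\inf_{q\in\R^d}\fint_{B_\rho^+}|\nabla u-q|\le C_J(\rho+\eta/\rho)^b\qquad\text{for }0<\rho\le\theta,\]
where $C_J$ depends also on $J$.
\end{proposition}

\begin{proof}
Let $\rho_k=\theta^k$ and $\varepsilon_k=\delta\rho_k^\alpha\le1$ for $k\ge0$. The exponent $b>0$ will be decreased finitely many times. For $z\in B_1'$, let $w_{k,z}$ be the solution of \eqref{model} in $B^+_{2\rho_k}(z)$, with field $A(z,\cdot)$ and law $\beta_z$, which equals $u$ on the spherical boundary. It exists by the theory of monotone operators, and it is smooth up to the flat boundary by (R2). We put $\sigma_{k,z}=\beta_z(w_{k,z})$ and
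\begin{gather*}
L_k(z)=\sup_{B^+_{\rho_k}(z)}|\nabla'w_{k,z}|,\qquad L_k^*(z)=\sup_{B^+_{2\rho_{k+1}}(z)}|\nabla'w_{k,z}|,\\
\Delta_k(z)=L_k(z)^\gamma-L_k^*(z)^\gamma .
\end{gather*}
We omit $z$ when $z=0$. The proof has six steps.

\begin{step}
We compare $u$ with $w=w_{k,z}$.
\end{step}
Test both equations with $\varphi=u-w$ and subtract. We use $(\beta_z(u)-\beta_z(w))\varphi\ge0$, the bounds \eqref{small}, and the inequalities $\int_{B'}|\varphi|\le\int_{B^+}|\nabla\varphi|$ and $\int_{B^+}|\varphi|\le2\rho_k\int_{B^+}|\nabla\varphi|$ on this half-ball. By \eqref{alg} we obtain
\[\fint_{B^+_{2\rho_k}(z)}\Phi(|\nabla\varphi|)\le C\varepsilon_k\fint_{B^+_{2\rho_k}(z)}|\nabla\varphi|,\qquad\Phi(t)=\min\{t^r,t^{\max\{2,r\}}\}.\]
Since $C\varepsilon_kt\le\frac12\Phi(t)+C'\varepsilon_k$, the left-hand side is at most $C\varepsilon_k$. Hence
\begin{equation}\label{c1}
\Big(\fint_{B^+_{2\rho_k}(z)}|\nabla u-\nabla w_{k,z}|^r\Big)^{1/r}\le C\varepsilon_k^b .
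\end{equation}
Proposition~\ref{p2} now gives $|\nabla w_{k,z}|\le M_0$ in $B^+_{3\rho_k/2}(z)$, with $M_0$ depending only on $d,r,\Lambda$. On this half-ball $u-w_{k,z}$ is Lipschitz, and the mean of its modulus is at most $C\rho_k\varepsilon_k^b$. By interpolation, with a smaller $b$,
\begin{equation}\label{c2}
|u-w_{k,z}|\le C\rho_k\varepsilon_k^b\qquad\text{in }\overline{B^+_{\rho_k}(z)} .
\end{equation}

\begin{step}
We prove that, if $x,z\in B_1'$ and $|x-z|\le\rho_{k+1}$, then
\begin{equation}\label{c3}
L_{k+1}(x)\le\sup_{B^+_{2\rho_{k+1}}(x)}|\nabla'w_{k,z}|+C\varepsilon_k^b .
\end{equation}
\end{step}
Denote the supremum by $S$. For $\eta\in(0,1]$ and a tangential unit vector $e$, let $U=(\partial_ew_{k+1,x}-S-\eta)^+$. In $B^+_{3\rho_{k+1}/2}(x)$ we have $U\le|\nabla w_{k+1,x}-\nabla w_{k,z}|$, and (S) holds with $Q=(1+M_0)/\eta$. By \eqref{lmp} and \eqref{c1},
\[L_{k+1}(x)\le S+\eta+C\eta^{-N_0|r-2|}\varepsilon_k^b .\]
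Taking for $\eta$ a small power of $\varepsilon_k$ proves \eqref{c3}.

It is essential that the supremum in \eqref{c3} has coefficient one. For $x=z$ we get $L_{k+1}(z)^\gamma\le L_k(z)^\gamma-\Delta_k(z)+C\varepsilon_k^b$, and so
\begin{equation}\label{c4}
\sup_{i\ge k}L_i(z)^\gamma+\sum_{i\ge k}\Delta_i(z)\le C\big(L_k(z)^\gamma+\varepsilon_k^b\big).
\end{equation}

\begin{step}
We estimate the averages of $\sigma$.
\end{step}
Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int_{B_1'}\chi=1$. Let $\chi_{x,t}=t^{1-d}\chi((\cdot-x)/t)$ and
\[S_k(x)=\int_{B_4'}\sigma\,\chi_{x,\rho_{k+1}} .\]
Suppose that $x\in B_1'$, $t\ge\rho_{k+2}$ and $B_t(x)\subset B_{2\rho_{k+1}}(z)$. We test the equations of $u$ and $w_{k,z}$ with $\chi_{x,t}$. By \eqref{small}, \eqref{c1} and the H\"older continuity of $A(z,\cdot)$, we get $|\int(\sigma-\sigma_{k,z})\chi_{x,t}|\le C\varepsilon_k^b$. Together with Proposition~\ref{p3}$(ii)$, this shows that, for $|x-z|\le\rho_{k+1}$,
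\begin{equation}\label{c5}
|S_k(z)-\sigma_{k,z}(z)|+|S_{k+1}(x)-\sigma_{k,z}(z)|\le C\big(\Delta_k(z)+\varepsilon_k^b\big).
\end{equation}
We take $x=z$, sum over the scales and use \eqref{c4}. Since $S_i(z)\to\sigma(z)$, we obtain
\begin{equation}\label{c6}
|\sigma(z)-S_k(z)|\le C\big(L_k(z)^\gamma+\varepsilon_k^b\big).
\end{equation}

\begin{step}
We prove $(i)$.
\end{step}
By \eqref{c4} with $k=0$, it is enough to show that
\begin{equation}\label{c7}
\osc_{B'_{\rho_{k+1}}}\sigma\le C(\Delta_k+\varepsilon_k^b).
\end{equation}
Suppose first that $L_k^*\ge(1-\theta)L_k$ and that $|u-w_k|\le\theta\rho_kL_k$ on $B'_{\rho_k}$. Then $|u(x)-w_k(0)|\le2\theta\rho_kL_k$ for $x\in B'_{\rho_{k+1}}$. By Proposition~\ref{p3}$(i)$, the oscillation of $\beta_0(u)$ on this ball is at most $C\Delta_k$, and \eqref{c7} follows from \eqref{small}.

If one of the two conditions fails, then $L_k^\gamma\le C(\Delta_k+\varepsilon_k^b)$, by the definition of $\Delta_k$ or by \eqref{c2}. For $x\in B'_{\rho_{k+1}}$, we combine \eqref{c6} at the point $x$ with \eqref{c5} and \eqref{c3}, and find
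\[|\sigma(x)-\sigma_k(0)|\le C\big(L_{k+1}(x)^\gamma+\Delta_k+\varepsilon_k^b\big)\le C\big(L_k^\gamma+\varepsilon_k^b\big).\]
Thus \eqref{c7} holds in this case too.

\begin{step}
We prove $(ii)$.
\end{step}
Let $P=\delta+\kappa+\|\nabla u\|_{L^r(B_2^+)}$, and note that $P\le C$. Proposition~\ref{p2} and \eqref{c1} give $L_0\le CP^b$, and \eqref{eq} gives $|S_0(0)|\le CP^b$. By \eqref{c4}--\eqref{c6}, $L_k+|\sigma_k(0)|\le CP^b$ for all $k$. Since $\sigma_k(0)=A_d(0,\nabla w_k(0))$, inequality \eqref{alg3} yields $|\nabla w_k(0)|\le CP^b$. By \eqref{n2}, $|\nabla w_k|\le CP^b$ in the whole of $B^+_{\rho_{k+1}}$. Now \eqref{c1} proves $(ii)$ for $\rho_{k+2}<\rho\le\rho_{k+1}$.

\begin{step}
We prove $(iii)$.
\end{step}
Call $k$ exceptional if $L_k^*\ge(1-\theta)L_k$ and $\eta+|u(0)-w_k(0)|\le2\theta\rho_kL_k$. For such $k$, Proposition~\ref{p3}$(i)$ gives $J\le C\Delta_k$. By \eqref{c4} there are at most $C/J$ exceptional indices. For them \eqref{c3} gives $L_{k+1}\le L_k+C\varepsilon_k^b$. For all other indices \eqref{c2} and \eqref{c3} give
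\[L_{k+1}\le(1-\theta)L_k+C(\varepsilon_k^b+\eta/\rho_k).\]
By iteration, $L_k\le C_J(\rho_k^b+\eta/\rho_k)$. According to \eqref{n2}, $\nabla w_k$ differs from a constant vector by at most $CL_k^{b_0}$ in $B^+_{\rho_{k+1}}$. With \eqref{c1}, this proves $(iii)$ if $\eta\le\rho$. If $\eta>\rho$, the inequality follows from $|\nabla u|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{main}$]
\setcounter{step}{0}
Inequality \eqref{vi} implies that $-\Div A(x,\nabla u)=f_0$ in $\Omega$. In view of (R1), it is enough to work near a point of $\Gamma$. We flatten $\Gamma$ by a map $\Psi(x',y)=(x',y+\psi(x'))$ with $\psi\in C^{1,\alpha}$. The field becomes $D\Psi^{-1}A(\Psi(x),D\Psi^{-T}\xi)$, and $g$, $h$, $\lambda$ are multiplied by the H\"older function $(1+|\nabla\psi|^2)^{1/2}$. The assumptions are preserved. After a dilation, \eqref{vi} holds on $B_1^+$ for all $v$ in the closure $V_0$ of $C_c^\infty(B_1)$ in $W^{1,r}(B_1^+)$.

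\begin{step}
We regularize the problem.
\end{step}
Let $A_n(x,\cdot)$ be the mollification of $A(x,\cdot)$ at scale $1/n$, minus its value at $0$. The mollification of $(\kappa+|\xi|)^{r-2}$ is comparable with $(\kappa+1/n+|\xi|)^{r-2}$. So $A_n$ satisfies Assumption~\ref{a2} with $\kappa_n=\min\{1,\kappa+1/n\}$ and with a constant independent of $n$.

For large $n$, the functions $j^n(t)=\inf_s(j(s)+n|t-s|)$ are convex and $n$-Lipschitz, they have a common affine minorant, and they increase to $j$. We mollify $j^n$ at scale $n^{-2}$ and subtract $1/n$. This gives a smooth convex $j_n$ with $j^n-2/n\le j_n\le j^n$, whose derivative is bounded and Lipschitz.

Let $u_n\in u+V_0$ solve
\begin{equation}\label{reg}
\int_{B_1^+}A_n(x,\nabla u_n)\cdot\nabla\varphi+\int_{B_1'}\sigma_n\varphi=\int_{B_1^+}f_0\varphi\quad\text{for all }\varphi\in V_0,
\end{equation}
where $\sigma_n=gj_n'(u_n)-h$. With $\varphi=v_n=u_n-u$, the convexity of $j_n$ gives
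\begin{multline*}
\int_{B_1^+}\big(A_n(x,\nabla u_n)-A_n(x,\nabla u)\big)\cdot\nabla v_n\\
\le\int_{B_1^+}\big(f_0v_n-A_n(x,\nabla u)\cdot\nabla v_n\big)+\int_{B_1'}\big(hv_n+gj(u)-gj_n(u_n)\big).
\end{multline*}
By \eqref{alg}, $\{v_n\}$ is bounded in $V_0$, and we may assume that $v_n\rightharpoonup v$. We have $A_n(x,\nabla u)\to A(x,\nabla u)$ in $L^{r'}$. Moreover, $\liminf\int gj_n(u_n)\ge\int gj^k(u+v)$ for each large $k$, and hence the same holds with $j$ in place of $j^k$. By \eqref{vi}, the upper limit of the right-hand side is nonpositive. Using \eqref{alg} again, we conclude that $u_n\to u$ in $W^{1,r}(B_1^+)$.

\begin{step}
We prove that $|\nabla u_n|\le CE_n$ in $B^+_{3/4}$, where $E_n=1+\|\nabla u_n\|_{L^r(B_1^+)}$.
\end{step}
By (R2), $u_n\in C^1(\overline{B^+_{7/8}})$, and $\sigma_n=A_n(x,\nabla u_n)\cdot e_d$ on $B'_{7/8}$. Suppose that $M\ge1$ and $|\nabla u_n|\le M$ in $B^+_{4t}(z)\subset B^+_{7/8}$. Then $|\sigma_n|+|j_n'(u_n)|\le CM^{r-1}$ on $B'_{4t}(z)$. Therefore $u_n(z+t\,\cdot)/(Mt)$ satisfies \eqref{eq} and \eqref{small} with $\delta=Ct^\alpha$ and with $\kappa_n/M$ in place of $\kappa$. The field is $M^{1-r}A_n(z+tx,M\xi)$, and the laws are
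\[\beta_x(s)=M^{1-r}\big(g(z+tx)\,j_n'(Mts)-h(z+tx)\big).\]
So Proposition~\ref{p4} applies whenever $t$ is below a constant which does not depend on $n$, $j$ or $M$.

Let $x=(z,y)\in B^+_{7/8}$ and $D=D(x)$. We take $M=1+\sup_{B_{D/2}(x)\cap\{y>0\}}|\nabla u_n|$ and $t=c_0D$, with $c_0\le\frac1{10}$ small. If $y\ge\theta t/2$, then (R1) gives $|\nabla u_n(x)|\le CE_nt^{-d}$. If not, we apply (R1) in $B_y(x)\subset B^+_{2y}(z)$, then Proposition~\ref{p4}$(ii)$ and Young's inequality. We obtain
\[|\nabla u_n(x)|\le C+CM\Big(c_0^\alpha+\frac{E_n}{Mt^d}\Big)^b\le2^{-d-1}M+CE_nt^{-d},\]
once $c_0$ is fixed small enough. This has the form \eqref{abs}, and the bound follows.

\begin{step}
We pass to the limit.
\end{step}
We repeat the scaling with $M=CE_n$ and a fixed small $t$. By Proposition~\ref{p4}$(i)$,
\begin{equation}\label{dn}
|\sigma_n(z)|+\int_0^{\theta t}\osc_{B'_\rho(z)}\sigma_n\,\frac{d\rho}\rho\le CE_n^{r-1}\qquad\text{for }z\in\overline{B'_{1/2}} .
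\end{equation}
The oscillation is nondecreasing in $\rho$, so it is at most $CE_n^{r-1}/\log(\theta t/\rho)$. Hence, along a subsequence, $\sigma_n\to\sigma$ and $u_n\to u$ uniformly on $\overline{B'_{1/2}}$. Let $\lambda=\sigma+h$. Then \eqref{reg} gives \eqref{mixed} for $v$ supported in $B_{1/2}$, and \eqref{dn} passes to the limit for $z\in B'_{1/4}$ by Fatou's lemma. Passing to the limit in
\[j(s)\ge j_n(s)\ge j_n(u_n(x))+j_n'(u_n(x))\,(s-u_n(x)),\]
we obtain $\lambda(x)/g(x)\in\partial j(u(x))$ at every point.

Identity \eqref{mixed} determines $\lambda$ locally. So the functions constructed in different charts agree, and a partition of unity gives \eqref{mixed} for all $v\in V$. A finite covering of $K$ gives the gradient bound and \eqref{dini}. Finally, \eqref{log} follows from \eqref{dini}, again by the monotonicity of the oscillation.
\end{proof}

\section{Piecewise H\"older laws and sharpness}\label{s4}

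A jump of fixed size in the law improves the regularity. To make use of this, we consider an additional assumption.

\begin{assumption}\label{a5}
There is a finite set $T\subset\R$ such that $\partial j(t)$ has more than one element for each $t\in T$. On each connected component of $\operatorname{dom}\partial j\setminus T$, the graph $\partial j$ is single-valued, and it is H\"older continuous on bounded subsets.
\end{assumption}

This holds for the laws of Tresca and Signorini, and for their sums with a H\"older continuous nondecreasing function.

\begin{theorem}\label{hol}
Under Assumptions $\ref{a1}$--$\ref{a5}$, the gradient of every solution of Problem $\ref{P}$ is H\"older continuous on compact subsets of $\Omega\cup\Gamma$, and $\lambda$ is H\"older continuous on compact subsets of $\Gamma$.
\end{theorem}

\begin{proof}
We keep the coordinates of the previous proof. The constants may now depend on $j$ and $u$. Let
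\[O(x,\rho)=\inf_{q\in\R^d}\fint_{B_\rho(x)\cap\{y>0\}}|\nabla u-q|,\qquad Z=\{z\in\overline{B'_{1/4}}:u(z)\in T\}.\]
Let $z\in Z$, $\eta>0$, and let $q_1<q_2$ belong to $\partial j(u(z))$. Since $j_n\to j$ pointwise and $u_n(z)\to u(z)$, comparison with difference quotients shows that
\[\liminf j_n'(u_n(z)+\eta)\ge q_2,\qquad\limsup j_n'(u_n(z)-\eta)\le q_1 .\]
As $T$ is finite, Proposition~\ref{p4}$(iii)$ applies to the rescaled $u_n$, for large $n$, with $J$ independent of $z$ and $\eta$. We let $n\to\infty$ and then $\eta\to0$, and find, for small $\rho$,
\begin{equation}\label{o1}
O(z,\rho)\le C\rho^b\qquad\text{for all }z\in Z .
\end{equation}

Now let $x\in\overline{B'_{1/8}}$ and $D=\min\{\operatorname{dist}(x,Z),\frac1{16}\}$. On $B'_D(x)$ the Lipschitz function $u$ takes its values in one component of $\operatorname{dom}\partial j\setminus T$. So $\sigma$ is H\"older continuous there, with a bound independent of $x$. By (R2), applied to $(u(x+D\,\cdot)-u(x))/D$, and after decreasing $b$,
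\begin{equation}\label{o2}
O(x,\rho)\le C(\rho/D)^b\qquad\text{for }0<\rho\le D .
\end{equation}
Let $s=b/(2d+2b)$ and let $\rho$ be small. If $D\ge\rho^{1-s}$, then \eqref{o2} gives $O(x,\rho)\le C\rho^{sb}$. Otherwise there is $z\in Z$ with $|x-z|<\rho^{1-s}$, and \eqref{o1} gives
\[O(x,\rho)\le C\rho^{-sd}\,O(z,2\rho^{1-s})\le C\rho^{b/2}.\]
Thus \eqref{o1} holds on all of $\overline{B'_{1/8}}$, with a smaller exponent. We repeat the argument with $\overline{B'_{1/8}}$ in place of $Z$ and with $x\in B^+_{1/16}$; now \eqref{o2} comes from (R1). Campanato's theorem shows that $\nabla u$ is H\"older continuous near the origin, and so is $\lambda=A_d(x,\nabla u)+h$.
\end{proof}

For general laws, Theorem~\ref{main} has the following converse. Its second part also shows that the continuity of $\lambda$ cannot be derived from that of $\nabla u$.

\begin{theorem}\label{sharp}
Let $d\ge2$, $1<r<\infty$, $\Omega=(-1,1)^{d-1}\times(0,1)$, $\Gamma=(-1,1)^{d-1}\times\{0\}$, $A(\xi)=|\xi|^{r-2}\xi$, $g=1$, $f_0=0$ and $h=0$.

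$(i)$ Let $s:[-1,1]\to\R$ be nondecreasing, with
\begin{equation}\label{sd}
\sup_{|t|\le1}\int_0^1\osc_{[t-\rho,t+\rho]\cap[-1,1]}s\ \frac{d\rho}\rho<\infty .
\end{equation}
Then there exist a convex $j$ with bounded continuous derivative and a Lipschitz solution $u$ of Problem $\ref{P}$ such that $\lambda(x)=s(x_1)$.

$(ii)$ For a suitable $s$, we have $\limsup_{x,z\to0}|\lambda(x)-\lambda(z)|\log|x-z|^{-1}>0$, and $\nabla u$ has no limit at the origin.
\end{theorem}

\begin{proof}
It is enough to treat $d=2$ and to add dummy variables. By homogeneity we may replace $s$ by $\varepsilon s$, with $\varepsilon>0$ small. We recall that the Green function of a uniformly elliptic symmetric operator in divergence form in the unit disc satisfies
\begin{equation}\label{green}
\mathcal G(x,z)\le C\log\frac4{|x-z|},\qquad\mathcal G(x,z)\ge c\log\frac1{|x-z|}\ \text{ for }x,z\in B_{1/4};
\end{equation}
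see \cite{LSW} and \cite[Theorem 1.6]{KM}.

$(i)$ By Fubini's theorem, \eqref{sd} means that the measure $s'$ has a bounded logarithmic potential. In particular, $s$ is continuous. We extend $s$ to a $4$-periodic function by even reflection at $\pm1$. Let $\bar s$ be its mean and let $s_n$ be its mollifications.

Let $F$ be smooth, with bounded and uniformly positive Hessian, and equal to $|\xi|^r/r$ near $e_1$. Such an $F$ is obtained by cutting off the remainder in the second-order Taylor expansion at $e_1$. On $S=(\R/4\mathbb Z)\times(0,1)$, let $\phi_n$ be the minimizer with zero mean of
\[\int_SF(e_1+\nabla\phi)+\varepsilon\int_{\{y=0\}}s_n\phi-\varepsilon\bar s\int_{\{y=1\}}\phi .\]
It is smooth up to the boundary. Testing its equation with $\phi_n$ and using $DF(e_1)=e_1$, we get $\|\nabla\phi_n\|_{L^2}\le C\varepsilon$.

Put $v_n=\partial_1\phi_n$ and $a_n=D^2F(e_1+\nabla\phi_n)$, and reflect evenly across the lines $y\in\mathbb Z$. Then $-\Div(a_n\nabla v_n)$ is the measure $-2\varepsilon s_n'\,dx_1$ carried by the lines $y\in2\mathbb Z$. In any unit disc, $v_n$ is the sum of the Green potential of this measure and a solution of the homogeneous equation. The potential is bounded by $C\varepsilon$, by \eqref{green}. The other term has $L^2$ norm at most $C\varepsilon$, so it is bounded by $C\varepsilon$ at the centre. Thus $|v_n|\le C\varepsilon$ everywhere.

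The boundary conditions give $|\partial_2F(e_1+\nabla\phi_n)|\le C\varepsilon$ on $\partial S$, whence $|\partial_2\phi_n|\le C\varepsilon$ on $\partial S$. Since $\partial_2\phi_n$ solves the linearized equation, the maximum principle extends this bound to $S$. For small $\varepsilon$, the function $x_1+\phi_n$ is therefore $r$-harmonic, and its derivative in $x_1$ is at least $\frac12$.

By strong monotonicity, $\phi_n$ converges in $H^1(S)$ to some $\phi$. The function $u=x_1+\phi$ is Lipschitz and $r$-harmonic, and it satisfies \eqref{mixed} with $\lambda=\varepsilon s$. As $u(\cdot,0)$ is strictly increasing, the formula $j'(u(t,0))=\varepsilon s(t)$, $|t|\le1$, defines a continuous nondecreasing function, which we extend by constants. This proves $(i)$.

$(ii)$ For $k\ge3$ let $\ell_k=\exp(-2^k)$, and let $\mu_k$ be the uniform measure of mass $2^{-k}$ on $I_k=[2^{-k},2^{-k}+\ell_k]$. Take $s'=\sum_k\mu_k$. The potential $\int\log(4/|x-z|)\,d\mu_k(z)$ is at most $C$ everywhere, and at most $Ck2^{-k}$ when $\operatorname{dist}(x,I_k)\ge2^{-k-3}$. The excluded neighbourhoods are disjoint, so \eqref{sd} holds. Across $I_k$ the function $s$ increases by $2^{-k}=1/\log\ell_k^{-1}$, which proves the first assertion.

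Testing the equation of $v_n$ with $v_n$ shows that $\{v_n\}$ is bounded in $H^1(S)$. Along a subsequence, $a_n$ converges almost everywhere. So $v=\partial_1\phi\in H^1(S)$ satisfies the limit equation, and in $B_1$
\[v=v_0-2\varepsilon\sum_{k\ge3}P_k,\qquad P_k=\int\mathcal G(\cdot,z)\,d\mu_k(z),\]
where $v_0$ solves the homogeneous equation. The function $v_0$ and each $P_k$ are continuous at the origin. By \eqref{green}, $P_k\ge c/2$ on the disc of radius $\ell_k$ centred at $(2^{-k},0)$. On the other hand, $\sum_{k\ge k_0}P_k\le C\sum_{k\ge k_0}k2^{-k}\le c/4$ on $\{x_1<0\}$, if $k_0$ is large. Hence $v$ has no limit at the origin.
\end{proof}

The monotonicity of the law cannot be dropped from Theorem~\ref{main}. In the upper unit half-disc, the harmonic function $u=-x_1\log|x|+y(\arg x-\pi/2)$ has $\lambda=\partial_2u=-\frac\pi2\operatorname{sign}u$ on $B_1'$. This corresponds to $j(t)=-\frac\pi2|t|$. Here $u$ is not Lipschitz and $\lambda$ jumps.

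\section{Stability in the uniform norm}\label{s5}

Since the constant in Theorem~\ref{main} does not depend on the law, we can compare the stresses produced by two different laws.

\begin{theorem}\label{stab}
Under Assumptions $\ref{a1}$--$\ref{a3}$, let $u_1,u_2$ solve Problem $\ref{P}$ with potentials $j_1,j_2$ satisfying Assumption $\ref{a4}$. Let $\lambda_1,\lambda_2$ be their multipliers, and suppose that $\|\nabla u_i\|_{L^r(\Omega)}\le M$. Then, for each compact $K\subset\Gamma$,
\begin{equation}\label{st}
\max_K|\lambda_1-\lambda_2|\le\frac{C}{\log\big(2+\|\nabla u_1-\nabla u_2\|_{L^r(\Omega)}^{-1}\big)},
\end{equation}
where $C$ depends on $M$, $K$ and the data, but not on $j_1,j_2$. For every $r$ and $d$ this order is optimal, even when $j_1=j_2$.
\end{theorem}

\begin{proof}
Let $\varepsilon=\|\nabla u_1-\nabla u_2\|_{L^r(\Omega)}$. If $\varepsilon=0$, then $\lambda_1=\lambda_2$. By \eqref{dini} we may assume that $\varepsilon>0$ is small. By \eqref{alg} and H\"older's inequality, $\|A(x,\nabla u_1)-A(x,\nabla u_2)\|_{L^1}\le C\varepsilon^\gamma$.

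For $x\in K$ and small $t$, we test the two identities \eqref{mixed} with a function $v\ge0$ supported in $B_t(x)$, such that $\int_\Gamma v=1$ and $|\nabla v|\le Ct^{-d}$. Using \eqref{log} on a compact neighbourhood of $K$ in $\Gamma$, we get
\[|\lambda_1(x)-\lambda_2(x)|\le\frac C{\log(1/t)}+Ct^{-d}\varepsilon^\gamma .\]
The choice $t=\varepsilon^{\gamma/(2d)}$ gives \eqref{st}.

For the optimality, take the solution $u$ of Theorem~\ref{sharp}$(ii)$ and its translate $u(\cdot+\ell_ke_1)$. On a smaller box they obey the same law. Since $\partial_1u\in H^1$ and $\nabla u$ is bounded, their gradients differ by at most $C\ell_k^{1/r}$ in $L^r$. Their multipliers differ by $c/\log\ell_k^{-1}$ at the point $2^{-k}e_1$.
\end{proof}

\section{Convergence and optimization in antiplane contact}\label{s6}

We now apply these results to the model of \cite{MS}, with the friction laws themselves among the controls. The geometry is as follows.

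\begin{assumption}\label{a6}
Up to a null set, $\partial\Omega$ is the disjoint union of measurable sets $\Gamma_1,\dots,\Gamma_4$. The set $\Gamma_1$ has positive measure, and $\Gamma_3,\Gamma_4$ are relatively open and of class $C^{1,\alpha}$.
\end{assumption}

Let $\Gamma_c=\Gamma_3\cup\Gamma_4$ and $X=\{v\in W^{1,r}(\Omega):v=0\text{ on }\Gamma_1\}$. We fix $\mu^*>0$ and $G>0$, and denote by $\mathcal J$ the set of convex $G$-Lipschitz functions on $\R$ which vanish at $0$. The set of controls is $\mathcal P=L^{r'}(\Gamma_2)\times\mathcal J\times\mathcal J$, where $r'=r/(r-1)$.

\begin{problem}\label{Pp}
Given $p=(f,j_3,j_4)\in\mathcal P$, find $u_p\in X$ which minimizes
\[\frac{\mu^*}r\int_\Omega|\nabla v|^r+\int_{\Gamma_3}j_3(v)+\int_{\Gamma_4}j_4(v)-\int_{\Gamma_2}fv\qquad\text{over }v\in X .\]
\end{problem}

This functional is continuous, coercive and strictly convex, so $u_p$ exists and is unique. It solves Problem~\ref{P} both with $\Gamma=\Gamma_3$ and with $\Gamma=\Gamma_4$. Theorem~\ref{main} provides the friction stress $\lambda_p\in C(\Gamma_c)$, and $|\lambda_p|\le G$.

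The model in \cite[Section 4]{MS} is the case where $d=2$, $r\ge2$, $j_3=\vartheta|\cdot|$ and $j_4'$ is Lipschitz. Under Assumption~\ref{a6} its multiplier is the restriction of $\lambda_p$ to $\Gamma_3$, because both satisfy \eqref{mixed}.

We write $p_n\rightharpoonup p$ when $f_n\rightharpoonup f$ in $L^{r'}(\Gamma_2)$ and $j_{i,n}\to j_i$ pointwise for $i=3,4$. This includes changes of the friction bounds, as well as smooth regularizations of Tresca's law.

\begin{theorem}\label{conv}
Let Assumption $\ref{a6}$ hold.

$(i)$ If $p_n\rightharpoonup p$ in $\mathcal P$, then $u_{p_n}\to u_p$ in $X$. Moreover, $\lambda_{p_n}\to\lambda_p$ uniformly on compact subsets of $\Gamma_c$, and in $L^s(\Gamma_c)$ for all $1\le s<\infty$.

$(ii)$ Let $U\subset\mathcal P$ be nonempty and sequentially closed, with loads bounded in $L^{r'}(\Gamma_2)$. Let $\mathcal L:X\times C(\Gamma_c)\times U\to\R\cup\{+\infty\}$ be sequentially lower semicontinuous for the convergences in $(i)$. Then $p\mapsto\mathcal L(u_p,\lambda_p,p)$ attains its minimum on $U$.
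\end{theorem}

\begin{proof}
$(i)$ Write $u_n=u_{p_n}$, $u=u_p$ and $A(\xi)=\mu^*|\xi|^{r-2}\xi$. Comparison with $v=0$ shows that $\{u_n\}$ is bounded in $X$. Adding the variational inequalities for $u_n$ and $u$, we get
\begin{multline*}
\int_\Omega\big(A(\nabla u_n)-A(\nabla u)\big)\cdot\nabla(u_n-u)\\
\le\int_{\Gamma_2}(f_n-f)(u_n-u)+\sum_{i=3}^4\int_{\Gamma_i}\big((j_{i,n}-j_i)(u)-(j_{i,n}-j_i)(u_n)\big).
\end{multline*}
The traces of $u_n$ are relatively compact in $L^r(\partial\Omega)$. The functions $j_{i,n}-j_i$ are $2G$-Lipschitz and tend to zero pointwise. So the right-hand side tends to zero, and \eqref{alg} gives $u_n\to u$ in $X$. Theorem~\ref{stab} gives the locally uniform convergence of the stresses. Since $|\lambda_{p_n}|\le G$, they also converge in $L^s(\Gamma_c)$.

$(ii)$ By reflexivity and the Arzel\`a--Ascoli theorem, a minimizing sequence has a subsequence $p_n\rightharpoonup p^*\in U$. By $(i)$ and the lower semicontinuity of $\mathcal L$, the control $p^*$ is a minimizer.
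\end{proof}

We finish with three examples. In the first two, $U$ is as in Theorem~\ref{conv}$(ii)$.

\begin{example}
Let $x_1,\dots,x_m\in\Gamma_c$ be points at which the values $\bar\lambda_1,\dots,\bar\lambda_m$ of the stress have been measured, and let $\mathcal L=\sum_i|\lambda(x_i)-\bar\lambda_i|^2$. By Theorem~\ref{conv}, there are a load and friction laws in $U$ which fit the measurements best. This cost is not even defined on the space $L^{r'}$.
\end{example}

\begin{example}
Let $\mathcal L=\int_{\Gamma_c}(|\lambda|-\bar\lambda)^2$ with $\bar\lambda>0$, which asks for a uniformly loaded contact surface. This functional is not weakly lower semicontinuous, so weak convergence of the multipliers does not suffice to minimize it. Theorem~\ref{conv} provides a minimizer.
\end{example}

\begin{example}
Let $j_3=\vartheta|\cdot|$ with $0<\vartheta\le G$. By Theorem~\ref{hol}, $\nabla u_p$ is locally H\"older continuous in $\Omega\cup\Gamma_3$. If $x,z$ lie in a compact subset of $\Gamma_3$ and $u_p(x)>0>u_p(z)$, then $\lambda_p(x)-\lambda_p(z)=2\vartheta$, and \eqref{log} gives $|x-z|\ge e^{-C/\vartheta}$. So the separation of the slip zones found in \cite{ALP} holds for all $r$ and on curved boundaries.

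If $\Gamma_3$ is smooth, we can go further by using a result of the preprint \cite[Theorem B]{Sp}. It concerns a functional $\int\mathcal H(x,w,\nabla w)$ under the constraint $w\ge0$ on a $C^{1,1}$ part of the boundary, where $\mathcal H\in C^3$ and $D^2_{\xi\xi}\mathcal H$ is locally uniformly positive. It states that Lipschitz solutions of the first-variation inequality are locally $C^{1,1/2}$ up to that part.

Suppose that $\lambda_p(x_0)=\vartheta$. Then $\nabla u_p(x_0)\ne0$, and by the continuity of $\lambda_p$ we have $u_p\ge0$ on $\Gamma_3$ near $x_0$. Let $F$ be smooth, uniformly convex and equal to $\mu^*|\xi|^r/r$ near $\nabla u_p(x_0)$, and let $\nu$ be a smooth extension of the outer normal. Since $\nabla u_p$ is continuous, the divergence theorem shows that $u_p$ solves the above inequality near $x_0$, with
\[\mathcal H(x,w,\xi)=F(\xi)+\vartheta\big(\nu(x)\cdot\xi+w\Div\nu(x)\big).\]
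The case $\lambda_p(x_0)=-\vartheta$ is symmetric. Hence $u_p$ is of class $C^{1,1/2}$ near every point of $\Gamma_3$ where $|\lambda_p|=\vartheta$, and in particular along the stick-slip front.
\end{example}

\end{document}
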